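# THE GUARANTEED MARGIN OF THE DISCRETE UNIVERSAL DENOISER OVER MEDIAN AND MORPHOLOGICAL FILTERS ON BINARY IMAGES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Ordentlich, Seroussi, Verdú, Weinberger and Weissman [1] applied the *discrete universal denoiser* (DUDE) of [2] to two binary images corrupted by a binary symmetric channel (BSC). On both, it made fewer errors than a $3\times3$ median filter and a $2\times2$ morphological open-close filter. The theory of [1, 2] guarantees only that the DUDE is asymptotically *no worse* than these filters. In this work, we ask whether it is *strictly better on every image*, or whether each filter has some image on which it cannot be beaten.

For every known crossover probability $0<\delta<1/2$, we show that the DUDE with a large enough fixed neighborhood asymptotically beats both filters, by a positive margin that does not depend on the image. Each filter is also beaten on all large images by a single non-adaptive filter. These facts follow from a classification of two families. A rank-order filter with a symmetric, non-collinear window containing its center is optimal for some stationary source only if it is an erosion or a dilation. An open-close filter is optimal for some stationary source only if its structuring element has at most two pixels. Both conditions are also sufficient. For square median filters we determine the best guaranteed margin up to constant factors. In the $3\times3$ case it is of order $\delta^5(1-2\delta)$.

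Earlier work has mostly fixed an image model and studied filters under it. Openings and closings are MAP estimators for certain models with one-sided noise [3]. Conditions for the optimality of symbol-by-symbol denoising appear in [4], and minimax rates of median filters on images with edges appear in [5]. The closest analogue of our results that we know is Cohen's theorem [6], by which a linear smoother with a negative eigenvalue is inadmissible in Gaussian noise. None of these works gives a strict improvement on median or open-close filters that holds for all images.

Sections 2 and 3 fix the setting and define the denoisers, and Section 4 states the results. Section 5 establishes the operational meaning of the margin. Section 6 gives two local obstructions to optimality, which Section 7 finds in the two families. Square medians are treated in Section 8, and open questions in Section 9.

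## 2. PROBLEM SETTING AND NOTATION

Pixels take values in $\mathcal A=\{-1,+1\}$, abbreviated $-$ and $+$. The channel $\mathbf\Pi$ is a BSC with parameter $0<\delta<1/2$, we put $\rho=1-2\delta$, and the loss is Hamming loss. A *pattern* is an element $z\in\mathcal A^V$, with $V\subset\mathbb Z^2$ finite. The probability of observing it when the clean image is $x$ is
$$W(z|x)=\prod_{i\in V}\Pi(x_i,z_i).$$

A *filter* $f$ with finite window $B$ computes its output $f(z)[i]$ at site $i$ as a fixed function of $z(B+i)$. We say that $f$ *flips* the site $i\in V$ of a pattern $z\in\mathcal A^V$ if $B+i\subseteq V$ and $f(z)[i]=-z_i$. As in [1], $L_{\hat X}(x_{m\times n},z_{m\times n})$ is the fraction of errors made by a denoiser $\hat X$ on an $m\times n$ image. The treatment of the image boundary is immaterial.

Let $\mathcal P$ be the set of stationary laws on $\mathcal A^{\mathbb Z^2}$. It is convex and weakly compact. For $\mathbf X\sim P\in\mathcal P$, with noisy version $\mathbf Z$, let
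$$\mathbb L_f(P)=\Pr\{f(\mathbf Z)[0]\ne X_0\},\qquad \mathbb D(P)=\inf_g\mathbb L_g(P),$$
where $g$ ranges over all filters. This agrees with the denoisability defined in [1] through arbitrary $m\times n$ denoisers. Indeed, the expected loss of such a denoiser is an average of $mn$ filter losses, and any filter can be applied to large rectangles.

We call $f$ *optimal for* $P$ if $\mathbb L_f(P)=\mathbb D(P)$. The *margin* of $f$ is
$$\varepsilon_f(\delta)=\inf_{P\in\mathcal P}\,[\mathbb L_f(P)-\mathbb D(P)].\tag{1}$$

## 3. DESCRIPTION OF THE DENOISERS

Let $\mathcal S$ be a neighborhood, that is, a finite subset of $\mathbb Z^2\setminus\{0\}$. Let $\mathbf m(c)[b]$ count the sites of the noisy image with value $b$ and $\mathcal S$-context $c$. At each such site, the DUDE $\hat X_{\mathcal S}$ outputs
$$\arg\max_{a\in\mathcal A}\ (\mathbf m^T(c)\,\mathbf\Pi^{-1})[a]\ \Pi(a,b).\tag{2}$$

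The *rank-order filter* with window $B$ and threshold $\tau\in\{1,\dots,N\}$, where $N=|B|$, outputs $+$ when its window contains at least $\tau$ pluses. The thresholds $1$, $N$ and, for odd $N$, $(N+1)/2$ give the *dilation*, the *erosion* and the *median*.

For morphological operations we identify an image with its set of pluses. Let $\mathcal E$ be a finite nonempty set, the *structuring element*. The *opening* $\gamma(K)$ is the union of the translates of $\mathcal E$ contained in $K$. The *closing* is $\varphi(K)=\gamma(K^c)^c$. Nothing below changes if $-\mathcal E$ is used in the closing. The *open-close* and *close-open* filters are $\varphi\circ\gamma$ and $\gamma\circ\varphi$.

## 4. UNIFORM PERFORMANCE GAINS

Our first result shows that (1) is exactly the gain over $f$ that can be promised on every image. In parts (c) and (d), $\mathbf x\in\mathcal A^{\mathbb N^2}$ is an individual image, and only the noise is random.

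**Theorem 1** *Let $f$ be a filter, $0<\delta<1/2$, and $\eta>0$.*

(a) *The infimum in (1) is attained. Thus $\varepsilon_f(\delta)=0$ if and only if $f$ is optimal for some $P\in\mathcal P$.*

(b) *There is a filter $g$, depending only on $f,\delta,\eta$, such that $\mathbb L_g(P)\le\mathbb L_f(P)-\varepsilon_f(\delta)+\eta$ for all $P\in\mathcal P$.*

(c) *Let $\hat X$ be $g$, or the DUDE with any fixed $\mathcal S$ such that $\mathcal S\cup\{0\}$ contains the window of $g$. Then for every $\mathbf x$, almost surely,*
$$\limsup_{m,n\to\infty}\ [L_{\hat X}(x_{m\times n},Z_{m\times n})-L_f(x_{m\times n},Z_{m\times n})]\le-\varepsilon_f(\delta)+\eta.\tag{3}$$

(d) *No family of denoisers satisfies (3) for every $\mathbf x$ with a right side smaller than $-\varepsilon_f(\delta)$.*

The main result decides when the margin is positive.

**Theorem 2** *Let $0<\delta<1/2$.*

(a) *Let $B=-B$ contain the origin and not lie on a line. The rank-order filter with window $B$ and threshold $\tau$ has positive margin if and only if $1<\tau<|B|$.*

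(b) *The open-close and close-open filters have positive margin if and only if $|\mathcal E|\ge3$. In that case the margin remains positive when they are followed by any filter that fixes both constant images.*

(c) *The median with window $\{-a,0,a\}$, $a\ne0$, has margin zero.*

Parts (a) and (b) cover both reference filters of [1]. Part (b) also covers alternating sequential filters whose first structuring element has at least three pixels. Part (c) shows that collinear windows cannot simply be admitted in (a).

**Theorem 3** *Let $f$ be the $(2r+1)\times(2r+1)$ median filter, $r\ge1$, and let $\tau=2r^2+2r+1$. There are constants $c_r,C_r>0$ such that, for all $0<\delta<1/2$,*
$$c_r\,\delta^{\tau}(1-2\delta)\le\varepsilon_f(\delta)\le C_r\,\delta^{\tau}(1-2\delta).$$

*Remark:* At low noise, $\delta^\tau$ is the order of the median's error rate on a blank page. Up to a constant factor, then, a blank page is where the DUDE gains least.

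## 5. THE OPERATIONAL MEANING OF THE MARGIN

We prove Theorem 1 by combining a complete class argument of the kind introduced by Wald [7] with the counting argument of [2].

*Part (a).* Each $\mathbb L_g$ is continuous in $(P,\delta)$. Hence $\mathbb L_f-\mathbb D=\sup_g(\mathbb L_f-\mathbb L_g)$ is lower semicontinuous in $(P,\delta)$, and it attains its minimum on $\mathcal P$.

*Part (b).* Put $\varepsilon'=\varepsilon_f(\delta)-\eta/2$. The open sets $\{P:\mathbb L_f(P)-\mathbb L_g(P)>\varepsilon'\}$ cover $\mathcal P$. Choose a finite subcover, given by $g_1,\dots,g_J$. The vectors $(\mathbb L_f(P)-\mathbb L_{g_j}(P))_{j\le J}$ form a compact convex set disjoint from $(-\infty,\varepsilon']^J$. A separating hyperplane gives a probability vector $\alpha$ with
$$\sum_j\alpha_j\mathbb L_{g_j}(P)\le\mathbb L_f(P)-\varepsilon'\qquad\text{for all }P\in\mathcal P.$$

The random choice of $j$ can be made using the noise. Take $q$ disjoint sets of $t$ sites each, outside the windows of all the $g_j$, and multiply the noisy values within each set. Given $\mathbf X$, these $q$ products are independent of each other and of the noisy windows, and have means $\pm\rho^t$. Take $q$ large, and then $t$ large. Some function of the products then selects $j$ with a conditional law within $\eta/2$ of $\alpha$ in $\ell_1$, whatever $\mathbf X$ is. Applying the selected $g_j$ defines $g$.

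*Part (c).* We use McDiarmid's inequality [8]. If changing one of $k$ independent arguments changes a function by at most $d$, then the function deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/(kd^2))$. Since $\sum_{m,n}e^{-\theta mn}<\infty$ for $\theta>0$, functions of $Z_{m\times n}$ with bounded $d$ are almost surely within $o(mn)$ of their means.

Let $P_{m,n}\in\mathcal P$ be the law of a uniformly shifted periodic extension of $x_{m\times n}$. For a fixed filter $h$, the mean of $L_h$ is $\mathbb L_h(P_{m,n})+O(1/\min\{m,n\})$. Part (b) therefore gives (3) for $g$.

Next, let $\nu(c,a,b)$ count the interior sites with noisy context $c$, clean value $a$ and noisy value $b$, and let $\nu(c,a)=\sum_b\nu(c,a,b)$. The difference $\nu(c,a,b)-\nu(c,a)\Pi(a,b)$ has mean zero, because $0\notin\mathcal S$. One pixel changes it by at most $|\mathcal S|+1$, so it is almost surely $o(mn)$. Summing over $a$ and inverting $\mathbf\Pi$ gives
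$$(\mathbf m^T(c)\,\mathbf\Pi^{-1})[a]=\nu(c,a)+o(mn).$$
The objective in (2) is thus $\nu(c,a,b)+o(mn)$. For each of the finitely many pairs $(c,b)$, the DUDE therefore maximizes the number of correct outputs up to $o(mn)$. Hence $L_{\hat X_{\mathcal S}}\le L_g+o(1)$ almost surely.

*Part (d).* Draw the image from a minimizer $P$ in (1). Every denoiser has expected loss at least $\mathbb D(P)$, while that of $f$ tends to $\mathbb L_f(P)$. By the reverse Fatou lemma, the left side of (3) has expectation at least $-\varepsilon_f(\delta)$. ∎

## 6. TWO OBSTRUCTIONS TO OPTIMALITY

Fix $f$ and $P$, and write $e=\mathbb L_f(P)-\mathbb D(P)$. If $f$ flips site $i$ of $z\in\mathcal A^V$, then
$$z_i\,E[X_iW(z|\mathbf X)]=\Pr\{X_i=z_i,\,Z(V)=z\}-\Pr\{X_i\ne z_i,\,Z(V)=z\}\le e.\tag{4}$$
Indeed, this difference is the loss saved by the filter that omits this one flip and otherwise agrees with $f$.

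Let $z,z'\in\mathcal A^V$ differ exactly on a nonempty set $A$. We call the pair

- a *swap* if $f$ flips every site of $A$ in both patterns;
- a *copy* if $A=\{0,j\}$, $z_j=-z_0$, and $f$ flips site $0$ in both patterns.

In a copy, the filter reports pixel $j$ in place of pixel $0$. Swaps are related to the period-two orbits of threshold networks [9], but the sites outside $A$ need not be stable. Figure 1 gives an example.

```
  - - - - -        - - - - -
  - + ⊖ + -        - + ⊕ + -
  - ⊕ + ⊕ -        - ⊖ + ⊖ -
  - + ⊖ + -        - + ⊕ + -
  - - - - -        - - - - -
```

Fig. 1. The letters H and I form a swap for the $3\times3$ median. The sites of $A$ are circled.

**Lemma 1** *For a swap or a copy, $Y=\sum_{i\in A}z_iX_i$ satisfies*
$$\Pr\{Y\ne0\}\le\frac{2|A|\,e}{\rho\,\delta^{|V|}}.$$

*Proof.* Let $\Delta=W(z|\mathbf X)-W(z'|\mathbf X)$. We have
$$\frac{W(z|\mathbf X)}{W(z'|\mathbf X)}=\Big(\frac{1-\delta}{\delta}\Big)^{Y}.$$
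Both likelihoods are at least $\delta^{|V|}$, and $Y$ is an integer. So $\Delta=0$ when $Y=0$, and $Y\Delta\ge\rho\,\delta^{|V|}$ otherwise. It remains to show that $E[Y\Delta]\le2|A|e$.

For a swap, this is the sum of (4) over $i\in A$ and over both patterns. For a copy, adding the two instances of (4) at site $0$ gives $E[z_0X_0\Delta]\le2e$, and $Y=2z_0X_0$ whenever $\Delta\ne0$. ∎

Optimality thus forces an exact linear relation on the clean image. Such a relation allows perfect denoising, by an elementary argument in the spirit of perfect filtering for zero-entropy signals [10].

**Lemma 2** *If $Y=0$ almost surely, then $\mathbb D(P)=0$.*

*Proof.* By stationarity, every translate of the relation holds almost surely. Each translate determines its lexicographically last pixel from the others. In an $n\times n$ square, all but $O(n)$ pixels are therefore determined by earlier ones, so only $2^{O(n)}$ clean patterns have positive probability.

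Decode the noisy square to a nearest such pattern in Hamming distance. A pattern at distance $d$ from the true one can be chosen only if the channel flips at least $d/2$ of the $d$ differing sites. By Hoeffding's inequality, this has probability at most $\exp(-\rho^2d/2)$. More than $n^{3/2}$ errors thus occur with probability at most $2^{O(n)}\exp(-\rho^2n^{3/2}/2)$, which tends to zero. Hence the expected fraction of errors tends to zero. ∎

**Lemma 3** *A filter with a swap or a copy has positive margin for every $0<\delta<1/2$.*

*Proof.* Otherwise, Theorem 1(a) gives a $P$ with $e=0$. Lemmas 1 and 2 then give $\mathbb L_f(P)=\mathbb D(P)=0$. However, $f$ takes both output values, and given $\mathbf X$, every pattern on its window $B$ has probability at least $\delta^{|B|}$. So $\mathbb L_f(P)\ge\delta^{|B|}$, a contradiction. ∎

*Remark:* Lemma 1 suggests an explicit modification that does not require knowledge of $\delta$. Given a swap, choose $v\in A$ uniformly at each site, and omit the flip if $z$ or $z'$ appears with that site in the role of $v$. This lowers the loss by $E[Y\Delta]/|A|\ge0$ for every $P$ and $\delta$. Given a copy, omitting its two flips lowers the loss by $E[Y\Delta]/2\ge0$.

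## 7. RANK-ORDER AND MORPHOLOGICAL FILTERS

We now prove Theorem 2, beginning with the filters of margin zero.

*Erosions and dilations.* Let the pixels be independent with $\Pr\{X_i=+\}=\delta$. When $Z_i=-$, the best estimate is $-$. When $Z_i=+$, the two values are equally likely. Every filter that never flips a minus is therefore optimal, including the erosion. The dilation is handled by reversing signs.

*Small windows.* Given $a\ne0$, partition $\mathbb Z^2$ periodically into pairs $\{i,i+a\}$, and shift the partition uniformly at random. Give both pixels of a pair the same fair sign, independently across pairs. Suppose even that the partition is revealed. If the two noisy values in a pair agree, their common value is the best estimate. If they disagree, both estimates are equally good.

Hence any filter is optimal that keeps $z_i$ whenever $z_i$ equals $z_{i+a}$ or $z_{i-a}$. The median on $\{-a,0,a\}$ has this property. So do the open-close and close-open filters when $\mathcal E$ is a single point or a translate of $\{0,a\}$.

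*A swap for rank-order filters.* Let $B$ be as in part (a), and let $1<\tau<N$. Call two sites *adjacent* if their difference lies in $B\setminus\{0\}$. We shall find an induced even cycle $A$, and signs outside $A$, such that

$$\text{each }v\in A\text{ is adjacent to exactly }\tau-2\text{ pluses outside }A.\tag{5}$$

The two alternating sign assignments on $A$ then form a swap, since a plus of $A$ has $\tau-1$ pluses in its window and a minus has $\tau$.

Choose $a,b\in B$ maximizing $|\det(a,b)|$, which is positive. Write sites as $\alpha a+\beta b$. By maximality, $|\alpha|,|\beta|\le1$ on $B$, and $B$ does not contain both $a+b$ and $a-b$. Replacing $b$ by $-b$ if necessary, assume that $a+b\notin B$.

Let $\Gamma=\mathbb Za+\mathbb Zb$. On each coset $Q\ne\Gamma$ of $\Gamma$ in $\mathbb Z^2$, at least one of the coordinates $\alpha,\beta$ is not an integer. Fix such a coordinate. On $B\cap Q$ its integer part is $-1$ or $0$, which divides $B\cap Q$ into two *columns* of at most three points each.

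The cycle will lie in $\Gamma$. Filling a coset $Q\neq\Gamma$ with pluses gives every $v\in\Gamma$ exactly $|B\cap Q|$ adjacent pluses. Fill these cosets one at a time, stopping when the next would take the total above $\tau-2$, and put minuses on the rest. Let $t\ge0$ be the number of pluses still needed in (5). Either $t<|B\cap Q|$ for the first unfilled coset $Q$, or all cosets are filled and
$$t=\tau-2-|B\setminus\Gamma|\le|B\cap\Gamma|-3.$$

*Case 1: $a-b\notin B$.* Here $B\cap\Gamma=\{0,\pm a,\pm b\}$, and $A=\{0,a,a+b,b\}$ is an induced 4-cycle. Each $v\in A$ is adjacent to two sites of $\Gamma\setminus A$, and these are adjacent to no other site of $A$. They can supply $0$, $1$ or $2$ pluses, separately for each $v$. This suffices if $t\le2$.

Otherwise $3\le t<|B\cap Q|$. Put pluses on those sites of $Q$ where the chosen coordinate has even integer part. Each $v\in A$ then gains as many pluses as one of the two columns has points. This number is at most $3\le t$ and at least $|B\cap Q|-3\ge t-2$. The two adjacent sites in $\Gamma\setminus A$ supply the remainder.

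*Case 2: $a-b\in B$.* Maximality now also gives $|\alpha+\beta|\le1$ on $B$. A column therefore has at most two points, and $t\le4$ in either alternative. The set
$$A=\{a,\ b,\ b-a,\ -a,\ -b,\ a-b\}$$
is an induced 6-cycle. The sites of $\Gamma\setminus A$ adjacent to $v\in A$ are $0$, $2v$, $v+v'$ and $v+v''$, where $v',v''$ are its neighbors on the cycle. The origin can supply $0$ or $1$ plus to every $v$, and so can the six sites $2v$. The six remaining sites correspond to the edges of the cycle. They supply $0$, $1$ or $2$ pluses to every $v$, according as none, alternate ones, or all are pluses. Every $t\in\{0,\dots,4\}$ is thus attainable.

In both cases (5) holds, and Lemma 3 completes part (a).

*A copy for open-close filters.* Let $|\mathcal E|\ge3$ and $f=h\circ\varphi\circ\gamma$, where $h$ fixes both constant images. Choose a real linear functional $\lambda$ that is injective on $\mathbb Z^2$, and put
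$$w=\max\lambda(\mathcal E)-\min\lambda(\mathcal E),\qquad T=\{i:0\le\lambda(i)<w\}.$$
Every site outside the strip $T$ belongs to a translate of $\mathcal E$ lying on its own side of $T$. Hence $\gamma(T^c)=T^c$. No translate of $\pm\mathcal E$ fits in $T$, so $\varphi(T^c)=\mathbb Z^2$ and $f(T^c)[0]=+$.

Since $f$ has a finite window, there is a finite set $K\subset T^c$ of least cardinality with $f(K)[0]=+$. It does not contain $0$, and it is nonempty because $f(\emptyset)=\emptyset$.

The translates of $\mathcal E$ through the origin are $\mathcal E-u$, for $u\in\mathcal E$. Suppose $u$ does not maximize $\lambda$ on $\mathcal E$, and let $u'$ be its successor in the order given by $\lambda$. Since $|\mathcal E|\ge3$, we have $0<\lambda(u'-u)<w$, so $\mathcal E-u$ meets $T\setminus\{0\}$. Consequently, at most one translate through the origin lies in $K\cup\{0\}$. Let $j$ be a nonzero site of that translate if it exists, and any site of $K$ otherwise.

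The set $K'=(K\setminus\{j\})\cup\{0\}$ contains no translate of $\mathcal E$ through the origin. Thus $\gamma(K')=\gamma(K\setminus\{j\})$, and the minimality of $K$ gives $f(K')[0]=-$. So $f$ flips the origin in both $K$ and $K'$, and their restrictions to a large box form a copy. Lemma 3 applies. Reversing signs gives the close-open case and completes the proof of Theorem 2. ∎

## 8. THE MARGIN OF THE SQUARE MEDIAN

In this section $f$ is the median on $B=[-r,r]^2$, so that $N=2\tau-1$. We prove Theorem 3. The low-noise bound rests on the fact that a few errors can always lead the median to make more corrections than there were errors.

Let $V=[-4r,4r]^2$. A *walk* is a sequence of single-site changes to a pattern on $V$, each labeled an *error* or a *correction*. Any change may be labeled an error. A correction must be at a site that $f$ flips in the current pattern. The *depth* at any stage is the number of errors so far minus the number of corrections.

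**Lemma 4** *From every pattern on $V$ there is a finite walk that reaches depth $-1$ without exceeding depth $\tau$.*

*Proof.* Take $v\in[-2r,2r]^2$ and $d\in\{(r,r),(r,-r)\}$, and call the sites $v\pm d$ *helpers*. Their windows lie in $V$ and meet only at $v$. Let $O=(B+v)\setminus\{v,v\pm d\}$, a set of $2\tau-4$ sites. Call a pattern *prepared* if, for some such $v$ and $d$:

(i) $O$ contains exactly $\tau-2$ pluses;

(ii) for each helper $u$, the number of pluses among the $2\tau-3$ sites of $(B+u)\setminus\{u,v\}$ is neither $\tau-2$ nor $\tau-1$.

Both conditions are invariant under reversing all signs, and neither involves the values at $v$ and $v\pm d$. By (i), the output at $v$ is the majority of these three values. By (ii), the output at each helper does not depend on them.

From a prepared pattern, first correct the helpers if necessary. Then repeat the following round:

1. Set both helpers to $-z_v$, using $k\le2$ errors.
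2. Correct $v$.
3. Correct the $k$ helpers that were changed.

A round raises the depth temporarily by at most two, and lowers it by one overall. It therefore suffices to reach a prepared pattern with at most $\tau-2$ errors. We may also assume that $f$ flips no site of $[-2r,2r]^2$ in the initial pattern, since otherwise one correction proves the lemma.

Suppose first that the pattern is constant on $[-2r,2r]^2$, say minus. Take $v=0$ and $d=(r,r)$, and put $\tau-2$ pluses in $O$, one of them at $(r,-r)$. That site is in neither helper's window, so both counts in (ii) are at most $\tau-3$. The pattern is prepared.

Otherwise, $[-2r,2r]^2$ contains two sites at distance one with opposite values. The numbers of pluses in their windows differ by at most $2r+1$. Together, the two sites thus disagree with at least $N-2r-1$ entries of their respective windows. One of them, $v$, disagrees with at least $\tau-1-r$ entries. It disagrees with at most $\tau-1$, since it is not flipped.

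By symmetry, let $z_v=-$. Then $O$ contains between $\tau-3-r$ and $\tau-1$ pluses, so at most $r+1$ errors achieve (i). When $r=1$, one error suffices. In that case the window has three or four pluses, and $d$ can be chosen to leave two, three or four of them in $O$, while $\tau-2=3$.

If (ii) now fails for a helper $u$, the minority sign occupies exactly $\tau-2$ sites of $(B+u)\setminus\{u,v\}$. Only $(r+1)^2-2<\tau-2$ sites of this set lie in $B+v$. Changing a minority site outside $B+v$ establishes (ii) for $u$, and affects neither (i) nor the other helper.

The total number of errors is at most $3=\tau-2$ for $r=1$, and at most $r+3\le\tau-2$ for $r\ge2$. ∎

Fix any $P\in\mathcal P$, and again write $e=\mathbb L_f(P)-\mathbb D(P)$. All constants below depend only on $r$.

*Low noise.* Let $p(z)=\Pr\{Z(V)=z\}$, and let $z^i$ be $z$ with site $i$ changed. For every $z$ and $i$,
$$p(z^i)\ge\delta\,p(z).\tag{6}$$
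Suppose that $f$ flips site $i$ of $z$ and that $p(z)\ge2e$. Then (4) gives $\Pr\{X_i\ne z_i,\,Z(V)=z\}\ge p(z)/4$, and hence
$$p(z^i)\ge\frac{1-\delta}{\delta}\cdot\frac{p(z)}4\ge\frac{p(z)}{8\delta}.\tag{7}$$

For each initial pattern, fix a walk as in Lemma 4. Let $s_0$ be the greatest of their lengths, and put $\kappa=2^{-|V|}8^{-s_0}$. Suppose that $2e\le\kappa\delta^\tau$, and follow the walk from a most probable pattern. We claim that after $s$ steps, at depth $k$, the current pattern has probability at least $2^{-|V|}8^{-s}\delta^k$.

This holds at the start. The claimed bound is always at least $\kappa\delta^\tau\ge2e$, so (6) and (7) give the induction step for errors and corrections, respectively. The final pattern then has probability at least $\kappa/\delta$, which is impossible if $\delta<\kappa$. Therefore
$$\varepsilon_f(\delta)\ge\kappa\delta^\tau/2\qquad\text{for }\delta<\kappa.\tag{8}$$

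*High noise.* Given $\mathbf X$, the law of $Z(B)$ is within total variation distance $N\rho/2$ of the uniform law. Under the uniform law, the output of $f$ is a fair sign. Thus
$$\mathbb L_f(P)\ge(1-N\rho)/2.\tag{9}$$

Case 1 of Section 7 applies with $a=(r,r)$ and $b=(r,-r)$. By Lemma 1, there is a constant $C$ such that, for $\delta\ge1/4$,
$$\Pr\{X_0+X_{a+b}\ne X_a+X_b\}\le Ce/\rho.\tag{10}$$

For odd $\ell$, let $\mu_\ell(\rho)$ be the mean of the majority of $\ell$ independent signs of mean $\rho$. Then $\mu_\ell(0)=0$, and
$$\mu_\ell'(0)=\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}\to\infty\qquad\text{as }\ell\to\infty.$$
Fix $\ell$ and $0<\rho_0\le1/2$ such that $\mu_\ell(\rho)\ge3(N+2)\rho$ for $0<\rho\le\rho_0$.

Suppose that $\rho\le\rho_0$ and $e\le\rho/(3C\ell^2)$. By (10) and stationarity, with probability at least $2/3$ the relation holds on every cell of the grid $\{sa+tb:0\le s,t<\ell\}$. On this event,
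$$X_{sa+tb}=X_{sa}+X_{tb}-X_0.$$
If both $X_{sa}$ and $X_{tb}$ differed from $X_0$, the right side would be $-3X_0$. So at least one of the segments $(X_{sa})_{0\le s<\ell}$ and $(X_{tb})_{0\le t<\ell}$ is constant. One particular segment is therefore constant with probability at least $1/3$.

Let $\bar X$ be the average of the clean values on that segment, and let $M$ be the majority of its noisy values. Majority is increasing, odd and symmetric in its arguments, so $\bar X\,E[M|\mathbf X]\ge0$ always. This product equals $\mu_\ell(\rho)$ when the segment is constant. Using $M$ to estimate a uniformly chosen pixel of the segment is a mixture of filters, and so
$$\mathbb D(P)\le\frac{1-E[\bar XM]}2\le\frac{1-(N+2)\rho}2.$$
Together with (9), this gives $e\ge\rho$. Whether or not our supposition on $e$ holds, we conclude that
$$\varepsilon_f(\delta)\ge\rho\,\min\{1,\ 1/(3C\ell^2)\}\qquad\text{for }\rho\le\rho_0.\tag{11}$$

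*Intermediate noise.* Let $I\subset(0,1/2)$ be a compact interval. On the compact set $\mathcal P\times I$, the function $\mathbb L_f-\mathbb D$ is lower semicontinuous, and it is positive by Theorem 2(a). It therefore has a positive minimum. With (8) and (11), this proves the lower bound of Theorem 3.

*The upper bound.* For a constant image, $\mathbb D=0$ and $\mathbb L_f\le\binom N\tau\delta^\tau$. For independent fair pixels, $\mathbb D=\delta$, and $\mathbb L_f\le1/2$ because $f$ is increasing. Hence
$$\varepsilon_f(\delta)\le\min\Big\{\binom N\tau\delta^\tau,\ \frac\rho2\Big\}\le C_r\,\delta^\tau\rho,$$
using the first term for $\delta\le1/4$ and the second for $\delta>1/4$. ∎

## 9. CONCLUSION

For a known BSC, the ranking observed in [1] on two images holds asymptotically on every binary image, once the DUDE's neighborhood is large enough. The reason is the same for both reference filters. Each makes a pair of local decisions that can both be optimal only if the clean image obeys an exact linear relation. An image obeying such a relation can be denoised perfectly, which neither filter does.

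Our constants are very small, and the neighborhood in Theorem 1 comes from a compactness argument. The results therefore do not account for the size of the gains measured in [1], nor do they show that the particular neighborhoods used there always suffice. Finding the smallest neighborhood that guarantees a gain remains open, as does the order of the open-close margin as $\delta\to0$. We have also not classified rank-order filters with asymmetric or collinear windows. In particular, we do not know whether the running median of length five has positive margin at every noise level.
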